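# Longest Ascending Chains of Simon Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Words can be ordered by inclusion of their sets of subwords of length at most $k$. We ask how long a strictly ascending chain can be. Although these sets may have exponentially many elements, the answer is polynomial in $k$. Over $q$ letters the longest chain has length $c_qk^{2q-1}+O(k^{2q-2})$, with an explicit rational constant $c_q$. For two, three and four letters the constant is $1/12$, $1/480$ and $1/87480$. The length of the longest chain is also the optimal number of mind changes for learning, from positive data, the set of short subwords of an unknown word.

## 1 Introduction.

Simon's congruence [12] identifies two words when they have the same subwords of length at most $k$. The unions of its classes are the $k$-piecewise testable ($k$-PWT) languages. In their work on the inference of these languages, Ruiz and García [10] order the classes by inclusion of subwords. Their learner follows the ascending chain formed by the prefixes of each example, and their convergence argument rests on the finiteness of the ordered set. This suggests a question that we have not found in the literature: what is the height $H_q(k)$ of this ordered set, over an alphabet of $q$ letters?

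Chains of prefixes are well understood. Masopust and Thomazo [9] proved that the longest has length $\binom{k+q}{q}-1$. In a general chain each step adds a subword, so

$$\binom{k+q}{q}-1\ \le\ H_q(k)\ \le\ q+q^2+\dots+q^k .$$

We know of no better earlier bounds. Counting classes does not help, since for fixed $q\ge2$ there are $2^{\Theta(k^{q-1}\log k)}$ of them [6]. The heights studied in [5] and [7] are different notions: the first concerns subword chains that alternate between two given languages, and the second is the least $k$ for which a language is $k$-PWT.

The ordered set is called a lattice in [10]. We shall see that, if it were one, the exponential bound above would be exact. It is not a lattice, and neither bound has the right order. We prove that, for every fixed $q$,

$$H_q(k)=\frac{\gamma_1\gamma_2\cdots\gamma_{q-1}}{(2q-1)!}\,k^{2q-1}+O(k^{2q-2}),$$

where

$$\gamma_1=\frac12,\qquad \gamma_j=\max_{d=1,2,\dots}\frac{d^{\,2j-3}(d+2j-1)}{(d+1)^{2j-1}}\quad (j\ge2). \tag{1}$$

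Thus $H_2(k)\sim k^3/12$, whereas binary prefix chains stop at about $k^2/2$. The result also determines the mind change complexity of a learning problem, and the number of nested differences needed to express all $k$-PWT languages.

The proof uses some known tools: the arches of Hébrard [4], their two-sided version (the $\alpha$-$\beta$-factorization, see [2]), and two arguments of Simon [12], one of which we extend from the congruence to the order. All that we need from them is proved below.

## 2 Definitions and notation.

Throughout, $\Sigma$ has $q\ge1$ letters, $\lambda$ is the empty word, and $\mathrm{alph}(w)$ is the set of letters of $w$. We write $x\mid w$, and say that $x$ *divides* $w$, if $x$ is a subword of $w$, that is, a subsequence. A *factor* consists of consecutive letters. Constants in $O(\cdot)$ depend only on $q$.

Let $\mathrm{Sub}_k(w)=\{x\in\Sigma^{\le k}: x\mid w\}$. We write $u\le_k v$, $u\equiv_k v$ and $u<_k v$ when $\mathrm{Sub}_k(u)$ is respectively contained in, equal to, and properly contained in $\mathrm{Sub}_k(v)$. (The definition in [10] has a special convention for short words. We take the reading under which $\lambda$ is the minimum, as stated there.)

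A *chain of length* $N$ is a sequence $w_0<_k w_1<_k\dots<_k w_N$. Its consecutive pairs are its *steps*. For $k\ge1$, $H_q(k)$ is the greatest length of a chain.

A word is *$m$-universal* if every word of $\Sigma^{\le m}$ divides it. Its *index* $\iota(w)$ is the greatest such $m$. By repeatedly cutting off the shortest prefix that contains all letters, we write

$$w=A_0A_1\cdots A_{m-1}z,\qquad \mathrm{alph}(z)\ne\Sigma .$$

The $A_i$ are the *arches* of $w$. The last letter of an arch occurs only once in it. The number $m$ of arches is $\iota(w)$: the word $w$ is clearly $m$-universal, and the last letters of the arches, followed by a letter missing from $z$, do not form a subword.

**Properties:**

1. If $u\le_k v$, then $\min(\iota(u),k)\le\min(\iota(v),k)$. Only the last word of a chain can be $k$-universal.
2. If $u$ is $i$-universal, $v$ is $i'$-universal and $y\le_K y'$, then $uyv\le_{K+i+i'}uy'v$.

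The first is immediate. The second is the ordered form of a lemma of [6]. To prove it, let $x\mid uyv$ with $|x|\le K+i+i'$. We may assume $x\nmid uv$. Then $x=x_1x_2x_3$, where $x_1$ is the longest prefix dividing $u$ and $x_3$ is the longest suffix dividing $v$. We have $x_2\mid y$ and $|x_2|\le K$, so $x_2\mid y'$.

## 3 The ordered set of classes.

For $q,k\ge2$ the ordered set $(\Sigma^*/{\equiv_k},\le_k)$ is not a lattice. Indeed, distinct letters $a,b$ have the upper bounds $ab$ and $ba$, and a word below both of these has length at most one. Supplying the missing joins forces an exponential height.

**Proposition 1.** *Every lattice in which $(\Sigma^*/{\equiv_k},\le_k)$ embeds as an ordered set has a chain of length $q+q^2+\dots+q^k$.*

*Proof:* List $\Sigma^{\le k}$ as $x_0,x_1,\dots$ by nondecreasing length, and let $J_i$ be the join of the classes of $x_0,\dots,x_i$. For $x_{i+1}=a_1\cdots a_l$, put
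$$z=U_1a_1U_2\cdots a_{l-1}U_l,$$
where $U_h$ avoids $a_h$ and is divided by every word of length at most $k$ that avoids $a_h$. Matching $x_{i+1}$ greedily shows that $x_{i+1}\nmid z$, and that every $y\in\Sigma^{\le k}$ with $x_{i+1}\nmid y$ divides $z$. So the class of $z$ is above $J_i$ but not above $J_{i+1}$. ∎

### 3.1 Profiles

A *profile* is a finite sequence $\pi=(n_1,\dots,n_j)$ of integers between $1$ and $q$, and $|\pi|=j$ is its length. Profiles are concatenated like words, and $\varepsilon$ is the empty profile. A word *admits* $\pi$ if it has $j$ non-overlapping factors, taken from left to right, of which the $i$-th contains at least $n_i$ different letters. The shortest prefix admitting a profile is found greedily, and so is the shortest suffix.

If $w$ admits $\sigma\tau$, let $w[\sigma,\tau]$ be what remains of $w$ after removing the shortest prefix admitting $\sigma$ and the shortest suffix admitting $\tau$. Then

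$$w \text{ admits } \sigma\mu\tau\iff w[\sigma,\tau]\text{ admits }\mu . \tag{2}$$

Profiles do not mention particular letters, but they respect the order.

**Lemma 2.** *Let $u\le_k v$, and let $u$ admit $\sigma\tau$, where $j=|\sigma\tau|\le k$. Then $v$ admits $\sigma\tau$, and $u[\sigma,\tau]\le_{k-j}v[\sigma,\tau]$.*

*Proof:* The entries can be removed one at a time, so by symmetry it suffices to treat $\sigma=(n)$, $\tau=\varepsilon$. Since $k\ge1$, the word $v$ has at least $n$ different letters. For any word $w$ with at least $n$ different letters,

$$x\mid w[(n),\varepsilon]\iff ax\mid w\text{ for at least } n \text{ different letters } a .$$

From left to right, use the letters of the removed prefix. From right to left, use the one of these letters whose first occurrence is latest. When $|x|\le k-1$, the condition on the right passes from $u$ to $v$. ∎

### 3.2 The valley of a step

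In a step $w<_k w'$ the two words may look very different. However, at the first length at which they differ, part of the difference is explained by inserting one letter. The next proof adapts the exchange argument of [12, Lemmas 5 and 6].

**Lemma 3.** *If $w\equiv_{j-1}w'$ and $w<_j w'$, there are words $u,v$ and a letter $a$ such that*
$$w\equiv_j uv<_j uav\le_j w'.$$

*Proof:* Choose a triple $(u,v,v')$ with $uv\equiv_j w$, $uv'\equiv_j w'$ and $|v|+|v'|$ minimum. The word $v'$ is not empty, since otherwise $w'\le_j w$. Write $v'=az'$. We cannot have $uav\equiv_j w$, since $(ua,v,z')$ would be a smaller triple. It remains to prove $uav\le_j w'$.

This is clear if $v=\lambda$, so let $v=bz$. By minimality $b\ne a$. Also $ubaz'\not\equiv_j uaz'$, since otherwise $(ub,z,az')$ would be smaller. Hence some $x$ with $|x|\le j$ divides $ubaz'$ but not $uaz'$.

Suppose that some $x'$ with $|x'|\le j$ divides $uabz$ but not $uaz'$. As $ubz\le_j uaz'$, neither $x$ nor $x'$ divides $ubz$. We can therefore write

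$$x=pbs,\qquad p\mid u,\quad pb\nmid u,\quad s\mid az',\quad s\nmid z,$$
$$x'=p'as',\qquad p'\mid u,\quad p'a\nmid u,\quad s'\mid bz,\quad s'\nmid z'.$$

Let $\bar s=s$ if $s$ begins with $a$, and $\bar s=as$ otherwise. Then $\bar s\mid az'$ and $\bar s\nmid bz$. So $p'\bar s$ divides $uaz'$ but not $ubz$. Since $w\equiv_{j-1}w'$, its length is at least $j$.

Likewise, let $\bar s'=s'$ if $s'$ begins with $b$, and $\bar s'=bs'$ otherwise. Then $p\bar s'$ divides $ubz$ but not $uaz'$. Since $w\le_j w'$, its length is at least $j+1$.

Thus $2j+1\le|p'\bar s|+|p\bar s'|\le|x|+|x'|\le2j$, a contradiction. ∎

A *valley* is a profile $\sigma(n)\tau$ such that $\sigma$ is nonincreasing, $\tau$ is nondecreasing and, if both are nonempty, $n$ is less than the sum of its two neighbours.

**Lemma 4.** *If $w<_k w'$, some valley of length at most $k$ is admitted by $w'$ and not by $w$.*

*Proof:* Let $j\le k$ be least with $w\not\equiv_j w'$, and take $u,a,v$ from Lemma 3. We use a factorization with nested alphabets, as in [12, Lemma 3]; see also [11]. As long as the remaining suffix of $u$ contains $a$, cut off the shortest prefix of that suffix which contains all its letters. This gives $u=u_1\cdots u_ru_*$, where $a\notin\mathrm{alph}(u_*)$ and

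$$\mathrm{alph}(u_1)\supseteq\dots\supseteq\mathrm{alph}(u_r)\supseteq\mathrm{alph}(u_*)\cup\{a\}.$$

Symmetrically, working from the right, write $v=v_*v_s\cdots v_1$. Put

$$\sigma=(|\mathrm{alph}(u_1)|,\dots,|\mathrm{alph}(u_r)|),\qquad \tau=(|\mathrm{alph}(v_s)|,\dots,|\mathrm{alph}(v_1)|),$$

and $n=|\mathrm{alph}(u_*v_*)|+1$. The inclusions show that $\pi=\sigma(n)\tau$ is a valley. The word $uav$ admits $\pi$. The word $uv$ does not, because $(uv)[\sigma,\tau]=u_*v_*$.

To bound $|\pi|$, we claim that $p\mid u$ and $|p|<r$ imply $pa\mid u$. This is clear for $p=\lambda$. Otherwise, the longest prefix of $p$ dividing $u_1$ is nonempty, the rest of $p$ divides $u_2\cdots u_ru_*$, and induction on $r$ applies.

Now some word of length at most $j$ divides $uav$ but not $uv$. It has the form $pap'$ with $p\mid u$, $pa\nmid u$, $p'\mid v$ and $ap'\nmid v$. By the claim and its mirror image, $|p|\ge r$ and $|p'|\ge s$. Hence $|\pi|\le j$, and Lemma 2 shows that $w'$ admits $\pi$ while $w$ does not. ∎

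For each step of a chain we fix the data $j,u,a,v,\pi$ of this proof, and call $\pi$ *the valley of the step*. By Lemma 2, all later words of the chain admit it. Therefore **different steps of a chain have different valleys**.

## 4 Construction of long chains.

With $\gamma_j$ as in (1), put $c_q=\gamma_1\cdots\gamma_{q-1}/(2q-1)!$, so that $c_1=1$. Write $x_+=\max(x,0)$. For real $K,t\ge0$ define $G_1(K,t)=(K-t)_+$ and, for $q\ge2$,

$$G_q(K,t)=\gamma_{q-1}c_{q-1}\int_t^\infty x\,(K-x)_+^{2q-3}\,dx=c_q\,(K-t)_+^{2q-2}\,\bigl(K+(2q-2)t\bigr).$$

The following facts are read off these formulas.

**Properties:**

- (G1) $G_q$ is nondecreasing in $K$ and nonincreasing in $t$. It vanishes for $t\ge K$, and $G_q(K,0)=c_qK^{2q-1}\le K^{2q-1}$.
- (G2) For $K\ge1$, $|G_q(K,t)-G_q(K,t')|\le K^{2q-2}|t-t'|$.
- (G3) For every integer $d\ge1$, $G_q\bigl(K,\frac K{d+1}\bigr)\le d\,\gamma_qc_qK^{2q-1}$. Equality holds for some $d=d_q$ that does not depend on $K$.

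**Proposition 5.** *For all integers $k\ge1$ and $t\ge0$ there is a chain for $\le_k$, made of $t$-universal words, of length at least $G_q(k,t)-O(k^{2q-2})$.*

*Proof:* We may assume $t<k$. We use induction on $q$. For $q=1$ take $a^t,a^{t+1},\dots,a^k$.

Let $q\ge2$, $\Sigma=\Gamma\cup\{c\}$ with $|\Gamma|=q-1$, $d=d_{q-1}$ and $\kappa=\gamma_{q-1}c_{q-1}$. The chain has one stage for each $m=t,t+d,t+2d,\dots$ with $m<k$.

*One stage.* Put $K=k-m$ and $T_m=\lceil K/(d+1)\rceil+1$. By induction, (G2) and (G3), there is a chain $y_0<_K\dots<_K y_L$ of words of $\Gamma^*$, all $T_m$-universal over $\Gamma$, with

$$L\ge\kappa\,d\,(k-m)^{2q-3}-O(k^{2q-4}).$$

The words of stage $m$ have the form $z_0cz_1c\cdots cz_m$. Initially every $z_i$ is $y_0$. At each step one $z_i$ is replaced by its successor, until every $z_i$ is $y_L$. There are $(m+1)L$ steps, and all these words are $m$-universal.

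The part to the left of $z_i$ is $i$-universal and the part to its right is $(m-i)$-universal. By Property 2 of Section 2, each replacement goes up for $\le_k$. It does so strictly, because for $x\in\Gamma^{\le K}$ the word $c^ixc^{m-i}$ divides $z_0c\cdots cz_m$ exactly when $x\mid z_i$.

*From one stage to the next.* Let $w$ end stage $m$, and let $w'$ begin stage $m+d$. Put $T=T_{m+d}$, so that $T\ge(k-m)/(d+1)$. A word $x\in\mathrm{Sub}_k(w)$ has $h\le m$ occurrences of $c$ and at most $k-h$ other letters. Insert further letters $c$ into $x$, as few as possible, so that every factor over $\Gamma$ has length at most $T$. The number inserted is less than

$$\frac{k-h}{T}\le\frac{k-m}{T}+(m-h)\le d+1+m-h .$$

The resulting word has at most $m+d$ letters $c$, so it divides $w'$. Hence $w\le_k w'$. The subword $c^{m+1}$ shows that the inequality is strict.

*Total length.* The length of the chain is at least

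$$\kappa\sum_m d\,m\,(k-m)^{2q-3}-O(k^{2q-2}).$$

The sum is a Riemann sum of mesh $d=O(1)$ for the function $x(k-x)_+^{2q-3}$, whose Lipschitz constant on $x\ge0$ is $O(k^{2q-3})$. It therefore differs by $O(k^{2q-2})$ from the integral over $[t,k]$. ∎

### 4.1 Example

The following chain, with $\Sigma=\{a,b\}$ and $k=5$, shows the mechanism:

$$a^4ba^4\ <_5\ a^2ba^2ba^2\ <_5\ a^3ba^2ba^2\ <_5\ a^3ba^3ba^2\ <_5\ a^3ba^3ba^3 .$$

The first word is the shortest of its class, yet the second is shorter. One additional $b$ allows all the runs of $a$ to be halved at once, after which they can grow again one letter at a time. For general $k$, the stage with $m$ letters $b$ has about $m(k-m)/2$ steps, which gives about $k^3/12$ in all.

Over larger alphabets it can pay to add $d>1$ separators at once, in order to shrink the blocks further. This choice is the maximum in (1).

## 5 Height and learning complexity

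### 5.1 A bound for every alphabet

**Theorem 1.** *For all $q,k\ge1$,*
$$H_q(k)\le q\binom{k+2q-1}{2q-1}.$$

*Proof:* It suffices to count the valleys of length at most $k$. A valley containing the entry $1$ is nonincreasing down to $1$ and nondecreasing afterwards. It is determined by the number of its ones and the multiplicities of $2,\dots,q$ on each side of them. These are $2q-1$ numbers with sum at most $k$, which gives at most $\binom{k+2q-1}{2q-1}$ valleys.

A valley $\sigma(n)\tau$ without the entry $1$ is determined by $n\in\{2,\dots,q\}$ and $2q-2$ multiplicities. There are at most $(q-1)\binom{k+2q-1}{2q-1}$ of these. ∎

The same reasoning gives a count that we need below:

(V) For $1\le p\le q$, there are $O(k^{2p-1})$ valleys $\sigma(n)\tau$ of length at most $k$ in which the entries of $\sigma$ and $\tau$ are at most $p$.

Indeed, such a valley is determined by $n$ and $2p$ multiplicities. If both multiplicities of $1$ are positive, then $n=1$ and only their sum matters.

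### 5.2 The asymptotic height

Theorem 1 and Proposition 5 already give the exponent $2q-1$. We now show that the construction also has the best constant.

Let $q\ge2$, and let $Q=(q)$ and $P=(q-1)$ be profiles of length one. A word is $m$-universal exactly when it admits $Q^m$. Let $\rho(x)$ be the greatest $t$ such that $x$ admits $P^t$. For a word $w$ of index $m$, define its *windows* and their *sizes* by

$$W_i(w)=w[Q^i,Q^{m-i}],\qquad t_i(w)=\rho(W_i(w))\qquad(0\le i\le m).$$

The windows are the $\alpha$-factors of [2]. By (2), each of them misses a letter. So for $i<m$ the window $W_i(w)$ is a proper prefix of the arch $A_i$.

**Lemma 6.** *For $i<m$ we have $\rho(A_i)\le t_i(w)+2$.*

*Proof:* Write $A_i=W_i(w)\beta$. The last letter of $\beta$ occurs only once in $A_i$. The word $\beta W_{i+1}(w)$ is an arch of $w$ read from the right, so its first letter occurs only once in it. Hence, if $|\beta|\ge2$, the two end letters of $\beta$ are different and neither occurs in its interior.

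Consequently, a factor of $A_i$ with at least $q-1$ different letters either lies within $W_i(w)$ or contains an end position of $\beta$. Among non-overlapping factors, at most two are of the second kind. ∎

Consider a chain whose words all have index less than $k$. A step $w<_k w'$ is a *jump* if $\iota(w)<\iota(w')$. Otherwise both words have the same index $m$, and Lemma 2 gives

$$W_i(w)\le_{k-m}W_i(w')\qquad(0\le i\le m). \tag{3}$$

We call such a step *visible* if one of these inequalities is strict, and *hidden* if none is.

**Lemma 7.** *The chain has $O(k^{2q-2})$ hidden steps.*

*Proof:* Let $w<_k w'$ be a hidden step of index $m$, with data $j,u,a,v$ and valley $\pi=\sigma(n)\tau$. By (2) and Lemma 2,

$$\pi\text{ is not of the form }Q^h\mu\,Q^{m-h}\text{ with } 0\le h\le m, \tag{4}$$

for otherwise $\mu$, which has length at most $k-m$, would be admitted by $W_h(w')$ and not by $W_h(w)$.

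Both $w$ and $w'$ are $m$-universal, so $j>m$, and therefore $\iota(uv)=m$. Write

$$\sigma=Q^iP^e\sigma_0,\qquad\tau=\tau_0P^fQ^{i'},$$

where $\sigma_0$ and $\tau_0$ have entries at most $q-2$. By construction $i=\iota(u)$ and $i'=\iota(v)$. At most one arch of $uv$ crosses the boundary between $u$ and $v$, so $m-1\le i+i'\le m$. By (4), $i+i'=m-1$.

Let $u'=u[Q^i,\varepsilon]$ and $v'=v[\varepsilon,Q^{i'}]$. Each misses a letter, whereas $u'v'$ contains all letters by (2).

If $q=2$, then $u'$ and $v'$ are nonempty powers of different letters. One of them avoids $a$, so $n=2$ and $ef=0$. This contradicts (4). Thus there are no hidden steps when $q=2$.

Let $q\ge3$. The word $u'$ is a prefix of the arch $A_i$ of $uv$. Since $v$ does not admit $Q^{m-i}$, the window $W_i(uv)$ is a prefix of $u'$. Lemma 6 gives
$$t_i(uv)\le\rho(u')\le t_i(uv)+2.$$

Suppose $e,f\ge1$. Then $u'$ has exactly $q-1$ different letters, among them $a$. The factorization in Lemma 4 thus continues as long as the rest of $u'$ has $q-1$ different letters, so $e=\rho(u')$. Together with the mirror argument, this gives

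$$e-t_i(uv),\quad f-t_{i+1}(uv)\ \in\{0,1,2\}.$$

Moreover $j\ge|\pi|\ge m+e+f$, so both sizes are less than $j-m$. Since $uv\equiv_j w$, Lemma 2 shows that they equal $t_i(w)$ and $t_{i+1}(w)$. In particular, these are less than $k-m$.

Now fix $i$ and $i'$, and hence $m$. Along the words of index $m$ in the chain, the pair

$$\bigl(\min(t_i,k-m),\ \min(t_{i+1},k-m)\bigr)$$

is nondecreasing in both coordinates, by (3) and Lemma 2. It takes at most $2k+1$ values. So the hidden steps with these $i,i'$ use only $O(k)$ pairs $(e,f)$, including the pairs with $ef=0$.

There are $O(k^2)$ choices of $(i,i')$. By (V), there are $O(k^{2q-5})$ possibilities for the valley $\sigma_0(n)\tau_0$. Hence hidden steps use $O(k^{2q-2})$ valleys, and each valley is used at most once. ∎

The next lemma limits how far the windows can shrink in a jump. It is the converse of the passage between stages in Proposition 5.

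**Lemma 8.** *Let $w\le_k w'$, with $\iota(w)=m$ and $\iota(w')=m+d<k$, where $d\ge1$. Put $\theta=(k-m)/(d+1)$. There are a set $I\subseteq\{0,\dots,m-1\}$ with $|I|\ge m-d$ and an injection $\phi:I\to\{0,\dots,m+d\}$ such that*

$$t_{\phi(i)}(w')\ge\min(t_i(w),\theta)-3\qquad(i\in I).$$

*Proof:* Let $A_i$ and $A'_i$ denote the arches of $w$ and $w'$. Examine $i=0,1,\dots,m-1$ in turn, and let $e_i$ be the number of bad indices found before $i$. Put $s_i=t_{i+e_i}(w')+3$, and declare $i$ *bad* if
$$s_i<\min(t_i(w),\theta).$$
Stop as soon as $d+1$ bad indices have been found. For every index examined, $i+e_i<m+d$, so the arch $A'_{i+e_i}$ exists.

If at most $d$ indices are bad, let $I$ consist of the others and put $\phi(i)=i+e_i$. This map is strictly increasing and has the required property.

Suppose instead that $d+1$ bad indices are found. Put $\pi_i=P^{s_i}Q$ for these, and $\pi_i=Q$ for every other $i<m$. The profile $\pi=\pi_0\cdots\pi_{m-1}$ has length at most $m+(d+1)\theta=k$.

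Each $A_i$ admits $\pi_i$. For bad $i$, this is because $W_i(w)$ admits $P^{s_i+1}$, and the last of the corresponding factors acquires all $q$ letters when it is extended to the end of $A_i$. So $w$ admits $\pi$. By Lemma 2 we can write $w'=x_0\cdots x_{m-1}$, where $x_i$ admits $\pi_i$.

We show by induction that $x_0\cdots x_{i-1}$ admits $Q^{i+e_i}$, where $e_i=d+1$ after the stop. The induction step is clear when $i$ is not bad. When $i$ is bad, write $x_i=x'x''$, with $x'$ admitting $P^{s_i}$ and $x''$ admitting $Q$. The factor $x'$ starts no earlier than the arch $A'_{i+e_i}$. By Lemma 6 it does not fit inside that arch, so it ends after it. Hence $x_0\cdots x_i$ admits $Q^{i+e_i+2}$, as required.

It follows that $w'$ admits $Q^{m+d+1}$, contrary to $\iota(w')=m+d$. ∎

**Proposition 9.** *For $q,k\ge1$, every chain $w_0<_k\dots<_k w_N$ satisfies*

$$N\le G_q(k,\iota(w_0))-G_q(k,\iota(w_N))+O(k^{2q-2}).$$

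*Proof:* We use induction on $q$, the case $q=1$ being immediate. Let $q\ge2$, $g=G_{q-1}$ and $\kappa=\gamma_{q-1}c_{q-1}$. After discarding at most one word, we may assume that all indices are less than $k$. For a word $w$ of index $m$, define

$$\Psi(w)=\sum_{i=0}^m g\bigl(k-m,\,t_i(w)\bigr).$$

By (G1), $0\le\Psi(w)\le k^{2q-2}$.

The jumps cut the chain into at most $k$ segments of constant index. Consider one of index $m$, going from $x$ to $y$. By (3), the $i$-th windows of its words increase weakly for $\le_{k-m}$. Since $k-m\ge1$, their alphabets are nested, so they all lie in one alphabet $\Gamma$ of $q-1$ letters. The size of each of these windows is its index over $\Gamma$. By induction, the $i$-th window increases strictly at most

$$g(k-m,t_i(x))-g(k-m,t_i(y))+O(k^{2q-4})$$

times. Summing over $i$, the segment has at most $\Psi(x)-\Psi(y)+O(k^{2q-3})$ visible steps. Now sum over the segments, and add the jumps and the hidden steps. By Lemma 7,

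$$N\le\sum_{\text{jumps }w<_kw'}\bigl(\Psi(w')-\Psi(w)\bigr)+O(k^{2q-2}). \tag{5}$$

Consider a jump from index $m$ to index $m+d$. Put $K=k-m-d$, and take $\theta,I,\phi$ from Lemma 8. Note that $\theta\ge K/(d+1)$. For $i\in I$, properties (G1)–(G3) give

$$
\begin{aligned}
g\bigl(K,t_{\phi(i)}(w')\bigr)&\le g\bigl(K,\min(t_i(w),\theta)\bigr)+3k^{2q-4}\\
&\le g\bigl(k-m,t_i(w)\bigr)+g\bigl(K,\tfrac K{d+1}\bigr)+3k^{2q-4}\\
&\le g\bigl(k-m,t_i(w)\bigr)+\kappa\,d\,K^{2q-3}+3k^{2q-4}.
\end{aligned}
$$

At most $2d+1$ windows of $w'$ lie outside the image of $\phi$, and each contributes at most $k^{2q-3}$ to $\Psi(w')$. Therefore

$$
\begin{aligned}
\Psi(w')-\Psi(w)&\le\kappa\,d\,m\,(k-m-d)^{2q-3}+O(d\,k^{2q-3})\\
&\le\kappa\int_m^{m+d}x(k-x)^{2q-3}\,dx+O(d\,k^{2q-3})\\
&=G_q(k,m)-G_q(k,m+d)+O(d\,k^{2q-3}).
\end{aligned}
$$

When this is inserted in (5), the main terms telescope, and the values of $d$ add up to at most $k$. ∎

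**Theorem 2.** *For every fixed $q\ge1$,*

$$H_q(k)=c_q\,k^{2q-1}+O(k^{2q-2}),\qquad c_q=\frac{\gamma_1\cdots\gamma_{q-1}}{(2q-1)!}.$$

*Proof:* We have $G_q(k,0)=c_qk^{2q-1}$. The lower bound is Proposition 5 with $t=0$. The upper bound follows from Proposition 9 and (G1). ∎

The maximum in (1) is attained at $d=1$ for $j=2$ and at $d=2$ for $j=3$. This gives $\gamma_2=1/2$ and $\gamma_3=56/243$, so

$$H_2(k)\sim\frac{k^3}{12},\qquad H_3(k)\sim\frac{k^5}{480},\qquad H_4(k)\sim\frac{k^7}{87480}.$$

### 5.3 Mind changes and nested differences

Two standard arguments turn the height into statements about learning and about descriptions of languages. The first relates mind changes to chains of inclusions (see [8]). We use identification in the limit from positive data [3], with a learner that holds a hypothesis from the start.

**Corollary 1.** *The family $\{\mathrm{Sub}_k(w):w\in\Sigma^*\}$ can be identified from positive data with at most $H_q(k)\sim c_qk^{2q-1}$ mind changes, and no learner does better in the worst case. The same holds for the family of $k$-PWT languages $\{x:x\le_k w\}$, $w\in\Sigma^*$.*

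*Proof:* Under inclusion, both families are isomorphic to $(\Sigma^*/{\equiv_k},\le_k)$. Let the learner start with the least member. Whenever the members containing the data have a least element, it conjectures that element. Otherwise it keeps its hypothesis. Its successive hypotheses form an ascending chain. They converge to the target, because each of the finitely many members that do not contain the target is eventually refuted.

Conversely, take a longest chain. Present each of its members until the learner conjectures it, and then pass to the next. This forces $H_q(k)$ mind changes. ∎

The second argument relates differences to alternating chains (see [1]). Call a $k$-PWT language *positive* if it is upward closed for $\le_k$. Equivalently, it is obtained by finite unions and intersections from the languages $\Sigma^*a_1\Sigma^*\cdots a_j\Sigma^*$ with $j\le k$.

**Corollary 2.** *The least $n$ such that every $k$-PWT language over $\Sigma$ can be written as*
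$$L_1-(L_2-(\dots-L_n)),$$
*with positive $k$-PWT languages $L_1\supseteq\dots\supseteq L_n$, is $H_q(k)+1\sim c_qk^{2q-1}$.*

*Proof:* A word belongs to such an expression exactly when it belongs to an odd number of the $L_i$. Given $L$, let $L_i$ be the set of words $w$ for which there are $x_1\le_k\dots\le_k x_i\le_k w$ lying alternately inside and outside $L$, with $x_1\in L$. These languages are positive and nested, they represent $L$, and $L_i$ is empty for $i>H_q(k)+1$.

Conversely, take a longest chain, and let $L$ be the union of the classes of $w_0,w_2,w_4,\dots$. In any representation of $L$, the number of $L_i$ containing $w_h$ is at least $1$ for $h=0$. It is nondecreasing in $h$ and changes parity at each step. Hence $n\ge H_q(k)+1$. ∎
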